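# Coupled Posterior Ensembles: Error 1/J up to Logarithms for Every Subgaussian Family of Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble filter estimates many posterior statistics from few members. If its $J$ members are independent, the sampling error is of order $J^{-1/2}$ even when the sampler is exact. We show that dependence between members can remove most of this error without changing the law of any member. For any posterior and any $N$ jointly subgaussian statistics, there is an exchangeable ensemble of exact posterior draws whose root-mean-square error per statistic is $O(K\log(2KJ)/J)$. Here $K$ is the Kannan–Lovász–Simonovits constant in dimension $N$. It is $O(\log N)$ by a theorem of Klartag, and bounded by a universal constant according to a 2026 preprint. No smoothness, log-concavity or product structure is required. The result follows from a vector balancing theorem for arbitrary subgaussian vectors. An error of order $\sqrt{\log J}/J$ can be unavoidable, and under tails $\exp(-t^\alpha)$ with any $\alpha<2$ the worst-case rate returns to $J^{-1/2}$. The general theorem proves existence only. Under a conditional Poincaré assumption, we also give an explicit coupled reverse diffusion with error $O(1/J)$ for Lipschitz statistics.

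## 1 Introduction

Ensemble data assimilation represents an uncertain state by a collection of members. Each member must be propagated through the forecast model, so the ensemble is usually far smaller than the state dimension. The Adaptive Ensemble Conditional Score Filter (AECSF) of Zhang et al. (2026), for example, uses 20 members for 10,000 variables. From these members it estimates a forecast mean and variance at every coordinate. Its learned-prior version also uses products of neighbouring anomalies.

The analysis of score filters concentrates on bringing each member's law close to the posterior. Success in that task leaves a second error. Averages over $J$ independent posterior draws still fluctuate at the scale $J^{-1/2}$, and these fluctuations enter the next prior. A common response is to adjust the ensemble until selected moments are correct. AECSF does this when it standardizes its initial reverse particles, and Proposition C.3 of Zhang et al. bounds the resulting change in the law of a member.

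This raises a question that remains even with exact scores. Can every member be an exact draw from a non-Gaussian posterior, while far more than $J$ statistics are estimated at better than the Monte Carlo rate? Selecting members from a pool of independent proposals does not achieve this unless the pool is exponentially large (Proposition 6). The dependence must be introduced when the members are generated.

We answer the question for every subgaussian family of statistics. Our contributions are as follows.

- We prove that arbitrary centred subgaussian vectors can be coupled so that their sum is, up to logarithmic factors and a small remainder, no more dispersed than one standard Gaussian vector. This gives ensembles of exact draws with error $1/J$ up to logarithms.
- We show that a logarithmic factor is necessary, and that the tail exponent 2 is the threshold for any dimension-free improvement on the Monte Carlo rate.
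- We apply the theorem to log-Sobolev posteriors, finite mixtures and local forecast moments. When the conditional laws along the reverse diffusion satisfy Poincaré inequalities, we give an explicit rule for correlating the reverse particles.

## 2 Related Work

Antithetic methods change the dependence between samples while keeping their marginal laws (Craiu and Meng, 2005). Couplings with a constant sum are studied as complete mixability, mainly in one dimension (Wang, 2015). Nüsken and Pavliotis (2018) formulate the design of coupled samplers as a transport problem, and Jia et al. (2026) couple the initial noise of diffusion models. Farell (2026) centres the noise of parallel Langevin chains. For Gaussian targets this removes the noise in linear statistics, while centred quadratic statistics retain the Monte Carlo rate. In filtering, second-order exact sampling enforces low moments directly (Pham, 2001).

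Vector balancing treats many statistics at once. Banaszczyk (1998) shows, in an equivalent formulation, that vectors of length at most one can be signed so that their sum is $O(1)$-subgaussian. Recent developments include Ercan (2026) and Guo et al. (2026). Kernel thinning (Dwivedi and Mackey, 2024) and the method of Bansal and Jiang (2025) apply balancing to integration. These bounds are proportional to the Euclidean length of the feature vectors. For $N$ statistics of unit variance that length is about $\sqrt N$, so the guarantee improves on Monte Carlo only when $J$ exceeds $N$. We replace the length by the subgaussian constant.

The closest tools concern sums of dependent Gaussians. A centred Lipschitz image of a Gaussian vector is a scaled difference of two standard Gaussians (Song, 2026, Lemma 2.4; see also Eldan, 2016). Such differences can be chained so that they telescope, as in Liu et al. (2022), which gives the rate $1/J$ for those laws. General subgaussian vectors have no such representation. Hua et al. (2026) prove that three Gaussians suffice, but a three-term representation does not telescope. We use the log-concave coupling behind their theorem and combine it with an approximate reflection of the conditional laws.

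## 3 The Filtering Problem and the Sampling Error

Fix one assimilation cycle, and let $\pi$ be the analysis distribution on $\mathbb R^d$. It may be the true posterior, or a fitted posterior with retained endpoint noise. An *exact ensemble* is an exchangeable collection $(Z^1,\ldots,Z^J)$ in which every member has law $\pi$.

Collect the statistics of interest in a measurable map $F:\mathbb R^d\to\mathbb R^N$. The sampling error per statistic is

$$
\operatorname{err}(F)=\left(\frac1N\,\mathbb E\Big|\frac1J\sum_{j=1}^JF(Z^j)-\pi F\Big|^2\right)^{1/2}.
$$

For independent members and statistics of unit variance, $\operatorname{err}(F)=J^{-1/2}$.

A centred vector $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{v\cdot X}\le e^{\sigma^2|v|^2/2}$ for all $v$. We call $F$ $\sigma$-subgaussian under $\pi$ if $F(Z)-\pi F$ has this property for $Z\sim\pi$. We write $U\le_{\rm cx}V$ when $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for every convex $\varphi$. Throughout, $G$ is standard Gaussian in $\mathbb R^N$, and $C$ denotes a universal constant.

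Let $K=K_N\ge1$ be the smallest constant such that

$$
\operatorname{Var}_\nu f\le K\int|\nabla f|^2\,d\nu
$$

for every isotropic log-concave law $\nu$ on $\mathbb R^N$ and every locally Lipschitz $f$. Klartag (2023) proves $K\le C\log(2N)$. The preprint of Balasubramanian and Kasiviswanathan (2026) gives $K\le C$. We keep $K$ explicit, so none of our proofs depends on that preprint.

## 4 Coupled Analysis Ensembles

### 4.1 Bounding the sampling error

**Theorem 1 (exact ensembles).** *Let $\pi$ be any probability measure on $\mathbb R^d$, and let $F$ be $\sigma$-subgaussian under $\pi$. For every $J\ge1$ there is an exact ensemble with*

$$
\operatorname{err}(F)\le\frac{C\sigma K\log(2KJ)}{J}. \tag{1}
$$

*There is also an exact ensemble such that, for every $v\in\mathbb R^N$,*

$$
\operatorname{Var}\Big(\frac1J\sum_{j=1}^J v\cdot F(Z^j)\Big)^{1/2}\le\frac{C\sigma K\log(2NJ)}{J}\,|v|. \tag{2}
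$$

With $K\le C$, the bound (1) depends on neither $d$ nor $N$. With Klartag's bound alone, it is polylogarithmic in $N$. Theorem 1 follows from a statement in which the summands may have different laws.

**Theorem 2 (balancing subgaussian vectors).** *Let $X_1,\ldots,X_J$ be centred 1-subgaussian vectors in $\mathbb R^N$, and let $0<\varepsilon\le1$. They admit a coupling under which*

$$
\sum_{j=1}^JX_j=S+R,\qquad S\le_{\rm cx}\theta G,\qquad \mathbb E|R|^2\le\varepsilon^2N,
$$

*where $\theta=CK\log(2KJ/\varepsilon)$.*

When each $X_j$ is uniform on $\{v_j,-v_j\}$ with $|v_j|\le1$, this is Banaszczyk's setting, and his bound has no logarithm. Theorem 2 also allows asymmetric summands and summands of length $\sqrt N$. In this generality a logarithmic factor cannot be avoided (Proposition 6).

### 4.2 Adding one member at a time

We describe the main step here, omitting the approximation errors. Appendix B gives the full proof.

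Suppose the current sum is dominated by $\theta G$, and the next summand $X$ is dominated by $G$. We represent both through the same Gaussian vector, using two random labels $I$ and $I'$:

$$
\text{current sum}\approx\theta m,\quad m=\mathbb E[G\mid I],\qquad -X\approx m',\quad m'=\mathbb E[G\mid I'].
$$

The labels are drawn with softmax weights of affine functions of $G$. Given its label, each of the residuals $Y=G-m$ and $Y'=G-m'$ is therefore centred and strongly log-concave. With $\beta=1/(\theta-1)$, the new sum is approximately

$$
\theta m-m'=(\theta-1)(m-\beta Y)+Y'. \tag{3}
$$

Hargé's inequality gives $Y'\le_{\rm cx}G$. We prove that a small reflected copy $-\beta Y$ is dominated by $Y$, with an error exponentially small in $1/(K\beta)$. Hence $m-\beta Y$ is almost dominated by $m+Y=G$. By convexity, the right side of (3) is almost dominated by $\theta G$.

The scale $\theta$ has not increased. Only the exponentially small errors accumulate, so a scale of order $K\log(KJ)$ suffices for $J$ members.

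### 4.3 Coupling the reverse particles

The preceding construction is not an efficient algorithm. Under a stronger assumption, a coupling can be built directly into the reverse diffusion.

Use the signal-to-noise ratio $t$ as time. The conditional law of the state given a rescaled reverse particle $x$ is

$$
\pi_{t,x}(dz)\propto e^{x\cdot z-t|z|^2/2}\,\pi(dz).
$$

Let $D_t(x)$ be its mean. The reverse diffusion is $dx_t=D_t(x_t)\,dt+dB_t$ with $x_0=0$, and $x_t/t$ converges to a draw from $\pi$.

Assume that $\pi$ has all exponential moments. Assume also that every $\pi_{t,x}$ has Poincaré constant at most $c(t)$, where $c$ is positive and continuous on $[0,\infty)$ and $\Theta=\int_0^\infty c(t)^2dt<\infty$. For an $\alpha$-strongly log-concave posterior, we may take $c(t)=1/(\alpha+t)$ and $\Theta=1/\alpha$.

At particle positions $x^1,\ldots,x^J$, form the matrices

$$
E_j=\frac{\operatorname{Cov}_{\pi_{t,x^j}}(F(Z),Z)}{\sqrt2\,c(t)}\in\mathbb R^{N\times d},\qquad E=[E_1\ \cdots\ E_J].
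$$

Drive the particles by noise whose joint covariance per unit time is

$$
\Sigma=\operatorname*{arg\,max}_{\Sigma\succ0,\ \Sigma_{jj}=I_d}\big\{\log\det\Sigma-\operatorname{tr}(E\Sigma E^\top)\big\}. \tag{4}
$$

**Theorem 3 (coupled reverse diffusion).** *Under these assumptions, let $F$ be 1-Lipschitz. The limits $Z^j=\lim_t x_t^j/t$ form an exact ensemble. For all $v\in\mathbb R^N$ and $f\in L^2(\pi)$,*

$$
\operatorname{Var}\Big(\frac1J\sum_jv\cdot F(Z^j)\Big)\le\frac{2\Theta|v|^2}{J^2},\qquad
\operatorname{Var}\Big(\frac1J\sum_jf(Z^j)\Big)\le\frac{2\operatorname{Var}_\pi f}{J}.
$$

The matrix $E_j$ is a moment of the same conditional law as $D_t(x^j)$. It can therefore be estimated with the particle-specific weights that AECSF already computes. An error in $E_j$ leaves every member's law unchanged, because the diagonal blocks of $\Sigma$ remain identities. The variance bounds are stated for exact $E_j$.

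## 5 Filtering Examples and Lower Bounds

### 5.1 Non-Gaussian and multimodal posteriors

Say that $\pi$ has *Gaussian concentration with constant $\sigma$* if every real 1-Lipschitz function is $\sigma$-subgaussian under $\pi$. A log-Sobolev inequality implies this property (Bakry et al., 2014). Every $L$-Lipschitz map $F$ is then $L\sigma$-subgaussian, whatever its output dimension.

Theorem 1 thus applies to the state together with its forecasts under any Lipschitz nonlinear model. It also applies to fields produced by a Lipschitz decoder from a latent posterior with Gaussian concentration. Separated modes can be treated through Theorem 2.

**Corollary 4 (mixtures).** *Let $\pi=\sum_{k=1}^rw_k\pi_k$, and suppose $F$ is $\sigma$-subgaussian under each $\pi_k$. There is an exact ensemble with*

$$
\operatorname{err}(F)\le\frac1J\Big(C\sigma K\log(2KJ)+\frac1{\sqrt N}\sum_{k=1}^r|\pi_kF-\pi F|\Big).
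$$

### 5.2 Lorenz–96: local forecast moments

The coupling in Theorem 1 depends on $F$. Choosing $F$ to be a dictionary of local monomials avoids any reference to the coefficients of the forecast model.

**Corollary 5 (local polynomials).** *Let $\pi$ have Gaussian concentration with constant $\sigma$. Let $F$ consist of $N$ monomials of degree between 1 and $q$ in the variables $w_i=(z_i-\pi z_i)/\sigma$. Suppose each variable occurs in at most $b$ of them. There is an exact ensemble with*

$$
\operatorname{err}(F)\le\frac{C_q\sqrt b\,K\log^{(q+1)/2}(2KJ)}{J}.
$$

For $q=2$, this covers the means, variances and neighbouring products used in localized filters.

A fixed number of explicit Runge–Kutta steps of Lorenz–96 makes each forecast coordinate a polynomial in a fixed neighbourhood. The same holds for its square. If $\sigma$ and the posterior means are bounded, the first two forecast moments therefore have error $1/J$ per coordinate, up to the factors displayed above. These are the moments used in AECSF's diagonal Gaussian fit. The posterior itself need not be local. The constants grow rapidly with the number of integration steps.

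### 5.3 Testing the rate and the assumptions

**Proposition 6 (lower bounds).** *Take $d=N$ and $F(z)=z$.*

*(a) For every $N$ and $J$, there is a centred 1-subgaussian law for which every exact ensemble satisfies*

$$
\operatorname{err}(F)\ge\frac{\sqrt{\log(2J)/2}}{J}.
$$

*(b) For each $\alpha\in(0,2)$ there is a constant $C_\alpha$ with the following property. For every $J$, there are a dimension $N$ and a centred law satisfying*

$$
\mathbb P(|v\cdot Z|>t)\le2e^{-(t/C_\alpha)^\alpha}\qquad(|v|=1,\ t\ge0),
$$

*for which every exact ensemble has $\operatorname{err}(F)\ge1/(2\sqrt J)$.*

*(c) Draw $M$ independent standard Gaussian proposals, and let $J\le\min(M,N)$. Select $J$ of them and assign real weights summing to one, by any rule. The weighted mean $\bar Z$ satisfies*

$$
\frac1N\mathbb E|\bar Z|^2\ge\frac1J\Big(1-\sqrt{J/N}-\sqrt{2J\log M/N}\Big)_+^2.
$$

Part (a) shows that (1) is optimal within a factor of order $\sqrt{\log(2J)}$ when $K$ is bounded. Part (b) shows that the tail exponent cannot be lowered. By part (c), when $J\ll N$, selection from independent proposals needs a pool of size $e^{\Omega(N/J)}$ to gain even a constant factor.

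## 6 Discussion and Conclusion

Exact member laws and small sampling error are compatible in high dimension. For subgaussian statistics, there are ensembles of $J$ dependent draws whose error bound matches that of $J^2$ independent draws, up to logarithmic factors. The Monte Carlo rate of a small analysis ensemble is therefore a consequence of how its members are coupled.

The results concern one analysis step with a given target. They do not control errors in a fitted prior or an estimated score, and they do not establish stability over repeated cycles. We report no experiments, and the constant in Theorem 1 is too large to certify a gain at $J=20$. The explicit construction has small constants but requires the conditional Poincaré assumption and a matrix optimization at each time. An efficient construction under a log-Sobolev inequality alone remains open, as does the exact power of $\log J$ in (1).

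## A Notation and Comparison Results

### A.1 Results used in the proofs

We use $\preceq$ for the order on symmetric matrices.

**(F1)** There is a universal $C_0\ge1$ such that every centred 1-subgaussian $X$ satisfies $X\le_{\rm cx}C_0G$. This is van Handel's (2025) strengthening of Talagrand's comparison theorem. See also Song (2026, Section 2.4.2).

**(F2)** For integrable vectors, $U\le_{\rm cx}V$ holds exactly when some coupling satisfies $\mathbb E[V\mid U]=U$ (Strassen, 1965).

**(F3)** If the density of $Y$ is $e^{-y^\top Qy/2}$ times a log-concave function, with $Q\succ0$, then $Y-\mathbb EY\le_{\rm cx}Q^{-1/2}G$ (Hargé, 2004). When $Q=I$, we call $Y$ *1-strongly log-concave*.

**(F4)** Let $M$ be a square-integrable Itô martingale with $M_0=0$ and $d\langle M\rangle_t=V_t\,dt$. If $V_t\preceq s^2I$, then $M_T\le_{\rm cx}s\sqrt T\,G$. If $V_t\succeq s^2I$, the reverse order holds.

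To verify (F4), it suffices to take $\varphi$ convex and Lipschitz. Set $u(t,x)=\mathbb E\varphi(x+s\sqrt{T-t}\,G)$. The drift of $u(t,M_t)$ is $\frac12\operatorname{tr}[(V_t-s^2I)\nabla^2u]$, which has the required sign.

### A.2 Measuring the failure of convex order

Write $\|U\|=(\mathbb E|U|^2/N)^{1/2}$. For square-integrable vectors, define

$$
\mathcal D(U,V)=\inf\|U-\mathbb E[V\mid U]\|,
$$

where the infimum is over couplings. This is a normalization of the barycentric transport cost of Gozlan et al. (2017). By (F2), it vanishes when $U\le_{\rm cx}V$.

**Lemma A.1 (basic properties).**

1. *For any coupling and any $\sigma$-field $\mathcal G$ making $U$ measurable, $\mathcal D(U,V)\le\|U-\mathbb E[V\mid\mathcal G]\|$. In particular, $\mathcal D(U,V)\le\|U-V\|$.*
2. *$\mathcal D(U,W)\le\mathcal D(U,V)+\mathcal D(V,W)$.*
3. *$\mathcal D(LU,LV)\le\|L\|_{\rm op}\mathcal D(U,V)$ for every $N\times N$ matrix $L$.*
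4. *For any jointly distributed $U_1,U_2$ and $a\in[0,1]$,*

$$
\mathcal D(aU_1+(1-a)U_2,V)\le a\mathcal D(U_1,V)+(1-a)\mathcal D(U_2,V).
$$

*Proof.* Part 1 is conditional Jensen, and it implies part 3. For part 2, join two couplings into a Markov chain $U,V,W$. Then

$$
U-\mathbb E[W\mid U]=(U-\mathbb E[V\mid U])+\mathbb E\big[V-\mathbb E[W\mid V]\,\big|\,U\big].
$$

For part 4, given $(U_1,U_2)$, draw $V_i$ from a nearly optimal kernel depending only on $U_i$. Using an independent coin, set $V=V_1$ with probability $a$ and $V=V_2$ otherwise. Apply part 1 with $\mathcal G=\sigma(U_1,U_2)$. ∎

## B Proving the Coupling Theorem

### B.1 Completing a vector to a Gaussian

The softmax coupling in the next lemma is due to Hua et al. (2026). We prove the approximate form needed here.

**Lemma B.1 (log-concave completion).** *Let $U$ be square-integrable and $\eta>0$. There is a coupling of $U$, $G$ and a finite label $I$ such that*

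$$
\|U-\mathbb E[G\mid I]\|\le\mathcal D(U,G)+\eta,
$$

*and the law of $G$ given each label is 1-strongly log-concave.*

*Proof.* Start from a nearly optimal coupling of $U$ and $G$. By martingale convergence, there is a finite-valued function $I$ of $U$ such that $u_i=\mathbb E[G\mid I=i]$ satisfies

$$
\|U-u_I\|\le\mathcal D(U,G)+\eta/2.
$$

Let $p_i>0$ be the label probabilities and $H=-\sum_ip_i\log p_i$. Note that $u_I\le_{\rm cx}G$.

For $\lambda>0$, $a_i\in\mathbb R$ and $b_i\in\mathbb R^N$, define

$$
\Phi(a,b)=\mathbb E\log\sum_ip_ie^{a_i+b_i\cdot G}-\sum_ip_i(a_i+b_i\cdot u_i)+\frac\lambda2\sum_ip_i|b_i|^2.
$$

The function inside the expectation is convex in $G$. Replace $G$ by $u_I$ and keep only the term with index $I$. This gives

$$
\Phi(a,b)\ge-H+\frac\lambda2\sum_ip_i|b_i|^2. \tag{5}
$$

Adding a constant to all the $a_i$ leaves $\Phi$ unchanged, so impose $\sum_ip_ia_i=0$. We have $\Phi(0,0)=0$, and (5) bounds $b$ on $\{\Phi\le0\}$. The expectation in $\Phi$ is at least $\max_i(a_i+\log p_i)$, so $a$ is also bounded there. Hence a minimizer exists.

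At a minimizer, put

$$
w_i(g)=\frac{p_ie^{a_i+b_i\cdot g}}{\sum_lp_le^{a_l+b_l\cdot g}}.
$$

The first-order conditions are

$$
\mathbb Ew_i(G)=p_i,\qquad \mathbb E[w_i(G)G]=p_i(u_i-\lambda b_i).
$$

Define a new coupling by drawing $G$, then $I$ with probabilities $w_i(G)$, and then $U$ from its original law given $I$. The joint law of $(U,I)$ is unchanged. Each $w_i$ is log-concave, which gives the claim about conditional laws. Finally, (5) gives

$$
\mathbb E|u_I-\mathbb E[G\mid I]|^2=\lambda^2\sum_ip_i|b_i|^2\le2\lambda H.
$$

Taking $\lambda$ small completes the proof. ∎

### B.2 Reflecting a log-concave vector

We compare a log-concave vector with Gaussians from both sides. Stochastic localization was used for such comparisons by Eldan and Lehec (2014) and Bizeul and Klartag (2025). Here we track the error in normalized mean square.

**Lemma B.2 (approximate reflection).** *Let $Y$ be centred and 1-strongly log-concave. For $0<\beta\le1/(30K)$,*

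$$
\mathcal D(-\beta Y,Y)\le\rho:=\exp\Big(-\frac1{720K\beta}\Big).
$$

*Proof.* By (F3), $\operatorname{Cov}Y\preceq I$. By Lemma A.1(3), it is enough to prove the bound after whitening. We may therefore assume that the law $\nu$ of $Y$ is isotropic and strongly log-concave with some positive parameter. Set $T=3\beta\le1/(10K)$.

*Localization.* Following Eldan (2013), let

$$
\nu_t(dy)\propto e^{h_t\cdot y-y^\top Q_ty/2}\,\nu(dy)
$$

have mean $a_t$ and covariance $A_t$, where

$$
dh_t=A_t^{-1/2}dB_t+A_t^{-1}a_t\,dt,\qquad dQ_t=A_t^{-1}dt,\qquad h_0=0,\quad Q_0=0.
$$

The coefficients are smooth. Itô's formula gives

$$
d\nu_t(y)=\nu_t(y)\,(y-a_t)\cdot A_t^{-1/2}dB_t,
$$

$$
da_t=A_t^{1/2}dB_t,\qquad dA_t=\sum_kH_k\,dB_t^k-A_t\,dt.
$$

In an eigenbasis of $A_t$, with eigenvalues $\lambda_i$, we have $(H_k)_{il}=\sqrt{\lambda_i\lambda_l}\,\tau_{ilk}$. Here $\tau_{ilk}=\mathbb E[U_iU_lU_k]$, and $U$ is the whitened version of $\nu_t$.

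For the matrix $P=(\tau_{ilk})_{l,k}$, Cauchy–Schwarz and the Poincaré inequality give

$$
\|P\|_{\rm HS}^2=\mathbb E[U_i\,U^\top PU]\le\operatorname{Var}(U^\top PU)^{1/2}\le2\sqrt K\,\|P\|_{\rm HS}.
$$

Consequently,

$$
\sum_{l,k}\tau_{ilk}^2\le4K\qquad\text{for every }i. \tag{6}
$$

*Controlling the eigenvalues.* Let $p\ge1$ be an integer, and let $f(\lambda)$ be either $\lambda^p$ or $\lambda^{-p}$. The drift of $\operatorname{tr}f(A_t)$ is

$$
-\sum_i\lambda_if'(\lambda_i)+\frac12\sum_{i,l,k}\frac{f'(\lambda_i)-f'(\lambda_l)}{\lambda_i-\lambda_l}\,\lambda_i\lambda_l\,\tau_{ilk}^2.
$$

The factor multiplying $\tau_{ilk}^2$ inside the sum equals $p\sum_{r=1}^{p-1}\lambda_i^r\lambda_l^{p-r}$ in the first case and $p\sum_{r=0}^{p}\lambda_i^{-r}\lambda_l^{-(p-r)}$ in the second. Both are at most $\frac12p(p+1)(f(\lambda_i)+f(\lambda_l))$. By (6), the drift is at most

$$
[p+2Kp(p+1)]\operatorname{tr}f(A_t)\le5Kp^2\operatorname{tr}f(A_t).
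$$

Stop the process when $\operatorname{tr}(A_t+A_t^{-1})$ reaches a level $n$. Before that time, the equations for $a_t,Q_t,h_t$ cannot explode. Gronwall's inequality with $p=1$ shows that these stopping times tend to infinity. Gronwall's inequality and Fatou's lemma then give

$$
\mathbb E\operatorname{tr}A_t^{\pm p}\le Ne^{5Kp^2t}.
$$

Choose $p=\lfloor1/(10KT)\rfloor\ge1/(20KT)$. Then $2^{-p}e^{5Kp^2T}\le e^{-p/6}\le\rho^2$. Since $(\lambda-2)_+\le2(\lambda/2)^p$ and $(\frac12-\lambda)_+\le(2\lambda)^{-p}$, we obtain for $t\le T$

$$
\mathbb E\operatorname{tr}(A_t-2I)_+\le2N\rho^2,\qquad
\mathbb E\operatorname{tr}(\tfrac12I-A_t)_+\le N\rho^2. \tag{7}
$$

For each Borel set, its $\nu_t$-measure is a bounded martingale. We may thus realize $Y$ by sampling from $\nu_T$.

*The lower comparison.* We have $a_T=\int_0^TA_t^{1/2}dB_t\le_{\rm cx}Y$. In this integral, raise all eigenvalues of $A_t$ below $1/2$ to $1/2$. By (7) and $(\sqrt x-\sqrt y)^2\le|x-y|$, the integral changes by at most $\sqrt T\rho$ in $\|\cdot\|$. By (F4), the modified integral dominates $\sqrt{T/2}\,G$. Hence

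$$
\mathcal D(\sqrt{T/2}\,G,Y)\le\sqrt T\rho. \tag{8}
$$

*The upper comparison.* Conditionally on the localization path, (F3) bounds $Y-a_T$ in convex order by a centred Gaussian with covariance $Q_T^{-1}$. Operator convexity of inversion gives

$$
Q_T^{-1}\preceq T^{-2}\int_0^TA_t\,dt.
$$

For an independent Brownian motion $B'$, the right side is the conditional covariance of the Gaussian vector $T^{-1}\int_0^TA_t^{1/2}dB'_t$. Therefore

$$
Y\le_{\rm cx}\int_0^TA_t^{1/2}\,(dB_t+T^{-1}dB'_t).
$$

Lower all eigenvalues above 2 to 2. By (7) and $T\le1$, the integral changes by at most $2\rho/\sqrt T$ in $\|\cdot\|$. The modified integral has quadratic variation density at most $4T^{-2}I$. By (F4),

$$
\mathcal D(Y,2G/\sqrt T)\le2\rho/\sqrt T. \tag{9}
$$

*Combining the comparisons.* Multiply both vectors in (9) by $-\beta$ and use the symmetry of $G$. Since $2\beta/\sqrt T=\frac23\sqrt T\le\sqrt{T/2}$, the triangle inequality and (8) give

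$$
\mathcal D(-\beta Y,Y)\le\tfrac53\sqrt T\rho\le\rho.\qquad∎
$$

### B.3 Adding a summand without increasing the scale

**Proposition B.3 (one step).** *Let $\theta\ge1+30K$, let $U$ be square-integrable, and let $X\le_{\rm cx}G$. For every $\eta>0$, some coupling of $U$ and $X$ satisfies*

$$
\mathcal D(U+X,\theta G)\le\mathcal D(U,\theta G)+\theta e^{-(\theta-1)/(720K)}+\eta.
$$

*Proof.* By symmetry, $-X\le_{\rm cx}G$. Apply Lemma B.1 to $U/\theta$ and to $-X$, each with tolerance $\eta/(\theta+1)$. Join the two couplings so that they share $G$ and are conditionally independent given it. Call their labels $I$ and $I'$, and put

$$
m=\mathbb E[G\mid I],\quad m'=\mathbb E[G\mid I'],\quad Y=G-m,\quad Y'=G-m'.
$$

Then

$$
\|U+X-(\theta m-m')\|\le\mathcal D(U,\theta G)+\eta. \tag{10}
$$

Given $I'$, the vector $Y'$ is centred and 1-strongly log-concave. Applying (F3) and averaging over $I'$ gives $\mathcal D(Y',G)=0$.

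Set $\beta=1/(\theta-1)$, and let $\rho$ be as in Lemma B.2. Given each value of $I$, that lemma couples $Y$ with a vector $Y''$ having the same conditional law. For any $\eta'>0$, we can arrange that

$$
\|{-\beta Y}-\mathbb E[Y''\mid I,Y]\|\le\rho+\eta'.
$$

The vector $m+Y''$ is standard Gaussian, and $m-\beta Y$ is a function of $(I,Y)$. Lemma A.1(1) therefore gives $\mathcal D(m-\beta Y,G)\le\rho$.

By the identity (3),

$$
\frac{\theta m-m'}{\theta}=\frac{\theta-1}{\theta}(m-\beta Y)+\frac1\theta Y'.
$$

Lemma A.1(4), which allows any dependence between the two terms, gives $\mathcal D(\theta m-m',\theta G)\le\theta\rho$. Combining this with (10) proves the proposition. ∎

### B.4 Completing the proofs

**Proof of Theorem 2.** By (F1), dividing the vectors and $\varepsilon$ by $C_0$ reduces the claim to the case $X_j\le_{\rm cx}G$.

The empty sum satisfies $\mathcal D(0,\theta G)=0$. Apply Proposition B.3 successively, with $\eta=\varepsilon/(4J)$. At each step, draw the new summand from its conditional law given the current sum. This preserves the joint law of the earlier summands. The total $U=\sum_jX_j$ satisfies

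$$
\mathcal D(U,\theta G)\le J\theta e^{-(\theta-1)/(720K)}+\varepsilon/4.
$$

For $\theta=CK\log(2KJ/\varepsilon)$ with $C$ large enough, we have $\theta\ge1+30K$ and the first term is at most $\varepsilon/2$. Some coupling of $U$ and $G$ therefore has $\|U-\mathbb E[\theta G\mid U]\|\le\varepsilon$. Take $S=\mathbb E[\theta G\mid U]$ and $R=U-S$. ∎

**Proof of Theorem 1.** Apply Theorem 2 to $J$ copies of the law of $(F(Z)-\pi F)/\sigma$. Given $X_j$, draw $Z^j$ from the corresponding conditional law of $Z$. Then permute the members uniformly at random. The result is an exact ensemble whose error vector is $\sigma(S+R)/J$.

Convex order gives $\mathbb E(v\cdot S)^2\le\theta^2|v|^2$. The choice $\varepsilon=1$ proves (1). The choice $\varepsilon=N^{-1/2}$ gives $\mathbb E|R|^2\le1$, and proves (2) because $K\le C\log(2N)$. ∎

## C Analysing the Coupled Reverse Diffusion

The covariance bound below is a block version of bounds for vector colourings (Nikolov, 2013) and the Gram–Schmidt walk design (Harshaw et al., 2024).

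**Proof of Theorem 3.** The conditional Poincaré inequality and Cauchy–Schwarz give $\|\operatorname{Cov}_{\pi_{t,x}}(F(Z),Z)\|_{\rm op}\le c(t)$. Hence $E_j^\top E_j\preceq\frac12I_d$.

The feasible set in (4) is bounded. The objective is strictly concave and tends to $-\infty$ at singular matrices. There is thus a unique maximizer, which is smooth in $E$ by the implicit function theorem. Its first-order condition is

$$
\Sigma^{-1}=\Lambda+E^\top E,
$$

where $\Lambda$ is symmetric and block diagonal. The Schur complement formula gives $(\Sigma^{-1})_{jj}\succeq(\Sigma_{jj})^{-1}=I_d$. Hence $\Lambda\succeq\frac12I$, and

$$
\Sigma\preceq2I,\qquad E\Sigma E^\top\preceq I_N. \tag{11}
$$

The coefficients of the particle system are continuous in time and locally Lipschitz in space. Since $\Sigma_{jj}=I_d$, Lévy's characterization shows that the noise $B^j$ driving particle $j$ is a standard Brownian motion. Each particle therefore solves the original reverse equation. That equation has a unique nonexploding solution because $0\preceq\nabla D_t\preceq c(t)I$. It follows that $Z^j\sim\pi$. Uniqueness in (4) makes the system invariant under permutations of the particles, so the ensemble is exchangeable.

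For $f\in L^2(\pi)$, the process $\pi_{t,x_t^j}(f)$ is the conditional expectation of $f(Z^j)$ given the past of particle $j$. It converges to $f(Z^j)$ in $L^2$. Itô's formula gives

$$
f(Z^j)-\pi f=\int_0^\infty\operatorname{Cov}_{\pi_{t,x_t^j}}(f(Z),Z)\,dB_t^j.
$$

Sum over $j$ and apply the Itô isometry. The first inequality in (11) gives

$$
\operatorname{Var}\sum_jf(Z^j)\le2J\operatorname{Var}_\pi f.
$$

For $f=v\cdot F$, the second gives

$$
\operatorname{Var}\sum_jv\cdot F(Z^j)=\int_0^\infty2c(t)^2\,\mathbb E[v^\top E\Sigma E^\top v]\,dt\le2\Theta|v|^2.\qquad∎
$$

## D Proofs for the Examples and Lower Bounds

**Proof of Corollary 4.** Draw $J$ component labels by systematic sampling. The counts satisfy $\mathbb En_k=Jw_k$ and $|n_k-Jw_k|\le1$. Given the labels, apply Theorem 2 with $\varepsilon=1$ to the statistics centred within their components. Lift to states and permute, as in the proof of Theorem 1. Each member has law $\pi$. The error not covered by Theorem 2 is

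$$
\frac1J\sum_k(n_k-Jw_k)(\pi_kF-\pi F),
$$

which gives the second term of the bound. ∎

**Proof of Corollary 5.** Obtain $\widetilde F$ by clipping each $w_i$ to $[-L,L]$, where $L=C_q\sqrt{\log(2J)}\ge1$. Index the monomials by their exponent vectors $\gamma$. For a coefficient vector $v$, Cauchy–Schwarz gives, almost everywhere,

$$
|\nabla_w(v\cdot\widetilde F)|^2\le bL^{2q-2}\sum_\gamma v_\gamma^2\sum_i\gamma_i^2\le bq^2L^{2q-2}|v|^2.
$$

Thus $\widetilde F$ is $q\sqrt b\,L^{q-1}$-subgaussian.

Clipping changes a given monomial with probability at most $2qe^{-L^2/2}$. The change is no larger than the monomial itself, whose fourth moment is bounded in terms of $q$. For $C_q$ large enough, every coordinate of $F-\widetilde F$ therefore has $L^2(\pi)$ norm at most $1/J$. By Minkowski's inequality, $\operatorname{err}(F-\widetilde F)\le1/J$ for any exact ensemble. Apply (1) to $\widetilde F$. ∎

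**Proof of Proposition 6.**

(a) Let $p=1/(2J)$, and let $\xi$ be Bernoulli with mean $p$. By Kearns and Saul (1998), $\xi-p$ is subgaussian with squared constant

$$
\frac{1-2p}{2\log((1-p)/p)}\le\frac1{2\log(1/p)},
$$

where the left side is read as $1/4$ at $p=1/2$. Let $Z$ have independent coordinates distributed as $\sqrt{2\log(2J)}\,(\xi-p)$. In any ensemble, each coordinate of $\sum_jZ^j$ equals $\sqrt{2\log(2J)}\,(n-\frac12)$ for an integer $n$. This proves (a).

For the other parts, we use the standard bounds for an $N\times k$ matrix of independent standard Gaussians (Davidson and Szarek, 2001). Its largest singular value has mean at most $\sqrt N+\sqrt k$. When $k\le N$, its smallest has mean at least $\sqrt N-\sqrt k$. Both are 1-subgaussian after centring.

(b) Fix $a\in(\alpha/2,1)$, let $n=\lceil e^{N^a}\rceil$, and draw independent standard Gaussian points $x_1,\ldots,x_n$ in $\mathbb R^N$. Let $\bar x$ be their mean. With probability tending to one as $N\to\infty$, union bounds give

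$$
|x_i|^2\ge N/2,\qquad |x_i\cdot x_l|\le C\sqrt{N\log n}\quad(i\ne l),\qquad |\bar x|\le1.
$$

They also show that, for every $k$, each matrix formed from $k$ of the points has operator norm at most $\sqrt N+3\sqrt{k\log(en/k)}$. Fix points with these properties, and let $Z$ be uniform on $\{x_i-\bar x\}$.

Let $|v|=1$ and $t\ge1$, and suppose exactly $k\ge1$ points satisfy $|v\cdot x_i|>t$. Then

$$
t\sqrt k\le\sqrt N+3\sqrt{k\log(en/k)}.
$$

Hence either $k/n\le e^{1-t^2/36}$, or $k\le4N/t^2$. In the second case $t\le2\sqrt N$, so $k/n\le4N/n\le e^{-t^\alpha}$ for large $N$. Together with $|\bar x|\le1$, this proves the tail bound.

Any $J$ of the points, with repetitions allowed, have a sum whose squared length is at least

$$
JN/2-CJ^2\sqrt{N\log n}.
$$

Since $\log n=o(N)$, the centred sum has squared length at least $JN/4$ for large $N$. This holds for every realization of every ensemble, and proves (b).

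(c) There are at most $M^J$ choices of $J$ distinct proposals. Let $s$ be the minimum, over these choices, of the smallest singular value of the corresponding matrix. The subgaussian maximal inequality gives

$$
\mathbb Es\ge\sqrt N-\sqrt J-\sqrt{2J\log M}.
$$

Repeated selections can be merged and padded with zero weights. A vector of $J$ weights summing to one has squared length at least $1/J$. Thus $|\bar Z|^2\ge s^2/J$, and Jensen's inequality completes the proof. ∎
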